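# Depth of Convex Pricing Networks: Revenue Lower Bounds at Unlimited Width and a One-Item Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

PFM-Net learns truthful mechanisms by letting a convex network price every bundle. We ask how deep this network must be. Consider one additive buyer with possibly correlated values in $[0,1]^m$, for fixed $m\ge2$. In the worst case, an input convex neural network needs **depth $\Omega(\varepsilon^{-(m-1)})$** to come within $\varepsilon$ of the optimal revenue, whatever its width, weights and convex nondecreasing activations. Depth $O(\varepsilon^{-m})$ suffices at width one. For sums of arbitrarily many max-of-affine functions, the number of pieces needed per summand is **$\Theta(\varepsilon^{-m})$**. In contrast, **one hidden layer** approaches the optimal revenue of any $m-1$ of the items. Adding a single worthless item therefore removes the need for depth.

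## 1 Introduction

The paper *Learning-based Mechanism Design: Truthful, Expressive and Efficient Continuum Approaches for Utility Maximization*, cited below as [PFM], identifies truthful mechanisms with menus that have convex prices. Its framework, PFM-Net, learns the price with a convex network.

Two kinds of networks are used. **Maximum-based networks**, such as max-of-affine (MoA) functions and GroupMax, are covered by the universality result of [PFM], which gives no rate. **Input convex neural networks** (ICNNs; Amos et al., 2017) appear in its experiments with one hidden layer, and their expressiveness is left open. ICNNs of unbounded depth are universal (Chen et al., 2019), but shallow ones cannot represent all convex piecewise affine functions (Bakaev et al., 2025a).

Such representation results do not determine revenue. A function that is hard to represent need not be a profitable price. A network far from the optimal price may also earn just as much, because the buyer's own optimization can do part of the computation.

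**Our Contributions** We bound the revenue itself, for one additive buyer with values in $[0,1]^m$.

- For fixed $m\ge2$, the worst-case loss of depth-$d$ ICNNs of unlimited width lies between $\Omega(d^{-1/(m-1)})$ and $O(d^{-1/m})$. The hard distribution has correlated values and a bounded density, and depends on $d$.
- For sums of MoA functions with $k$ pieces each, the worst-case loss is $\Theta(k^{-1/m})$. Unlimited width improves on a single MoA function by at most a constant factor.
- One hidden layer approaches the optimal revenue from any $m-1$ items. Its loss is at most $2\sqrt m$ in general, at most $1$ for independent values, and zero if some item is worthless.

To our knowledge, these are the first revenue lower bounds for convex pricing networks of unlimited width. Appendix A discusses earlier work and credits the ideas we borrow.

## 2 Problem Setting

**The model** We use the selling problem of [PFM, §6.2.1] with a general distribution. There are $m\ge2$ items and one buyer. Her type $t$ is drawn from a distribution $F$ on $\mathcal T=[0,1]^m$, and she values a bundle $x\in\mathcal X=[0,1]^m$ at $\langle t,x\rangle$. Let $\mathrm{OPT}(F)$ be the supremum of expected revenue over truthful (IC and IR) mechanisms.

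A *price* is a convex function $g:\mathbb R^m\to\mathbb R$ with $g(0)\le0$. It induces a truthful mechanism with buyer utility
$$u_g(t)=\max_{x\in\mathcal X}\ \langle t,x\rangle-g(x).$$
We regard $u_g$ as a function on $\mathbb R^m$. The expected payment is $\mathrm{Rev}(g;F)$, with ties broken in the seller's favor.

**Pricing networks** We study two classes.

**Definition 2.1** (ICNNs). The class $\mathcal N_d$ consists of the functions computed with $d$ hidden layers as follows. Each unit takes an affine function of $x$, adds a nonnegative combination of units from earlier layers, and applies a convex nondecreasing activation $\sigma:\mathbb R\to\mathbb R$. The output is an affine function of $x$ plus a nonnegative combination of units. Widths are finite but unrestricted, as are the magnitudes of the weights.

The partially input convex network (PICNN) of [PFM] has this form once the other players' types are fixed.

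**Definition 2.2** (Sums of MoA functions). The class $\mathcal G_k$ consists of all finite sums of functions, each of which is a maximum of at most $k$ affine functions.

**Our goal** For a class $\mathcal C$, we want to bound
$$\mathrm{Loss}(\mathcal C;F)=\mathrm{OPT}(F)-\sup\{\mathrm{Rev}(g;F):g\in\mathcal C,\ g(0)\le0\}.$$

Throughout, $c$ and $C$ denote positive constants that depend only on $m$ and may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\mathbb B(y,r)$ for a closed ball, and $s^+=\max(s,0)$.

## 3 Revenue of Convex Pricing Networks

**Theorem 3.1** (Lower bounds). *Fix $m\ge2$.*

1. *For every $d\ge1$ there is a distribution $F$ with $\mathrm{Loss}(\mathcal N_d;F)\ge c\,d^{-1/(m-1)}$.*
2. *For every $k\ge1$ there is a distribution $F$ with $\mathrm{Loss}(\mathcal G_k;F)\ge c\,k^{-1/m}$.*

*In both cases $F$ has density at most $C$ on $[0,1]^m$, and $1/10\le\mathrm{OPT}(F)\le1$.*

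The distributions are thus non-degenerate in the sense of [PFM], and the bounds also hold for relative loss. The following upper bound uses standard tools.

**Theorem 3.2** (Upper bound). *For every $F$ on $[0,1]^m$ and every $k\ge1$, some MoA price with at most $k$ pieces earns at least $\mathrm{OPT}(F)-Ck^{-1/m}$. It is computed by a ReLU ICNN with at most $k$ hidden layers of one unit each.*

Unlimited width can therefore lower the exponent of the required depth from $m$ to no less than $m-1$. It cannot lower the exponent of the required number of pieces at all.

## 4 Methodology

The proof of Theorem 3.1 counts points near which the graph of the price resembles the tip of a simplicial cone. We call these points vertices.

**Detecting vertices** Appendix B defines a linear functional $\Lambda$ that evaluates a function at finitely many points and vanishes on affine functions. Write $\Lambda_y(g)=\Lambda(g(y+\cdot))$. A *vertex* is a point $y$ with $\Lambda_y(g)>0$. Let $D=D(m)$ be the constant of Lemma C.2.

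**Definition 4.1** (Rich functions). Let $\tau>0$ and $\varrho\ge4$. A convex function $g$ is *$(\tau,\varrho)$-rich* if the following hold after an affine change of its input.

- $\max g-\min g\le\varrho^2/\tau$ on $\mathbb B(0,m\varrho)$.
- There are at least $\tau\varrho^m$ points $y_i\in\mathbb B(0,\varrho/8)$, at pairwise distances at least $D$, with $\Lambda_{y_i}(g)\ge\tau$.

**Forcing vertices** We start from a distribution under which many mechanisms earn the same revenue. We then perturb its density at scale $1/R$ to reward utility functions that are nearly affine on many small simplices. By convex duality, these simplices become vertices of the price.

**Proposition 4.2.** *There is $\tau=\tau(m)>0$ with the following property. For every $R\ge C$, there is a distribution $F_R$ on $[0,1]^m$ with density at most $C$ and $1/10\le\mathrm{OPT}(F_R)\le1$, such that every price earning at least $\mathrm{OPT}(F_R)-c/R$ is $(\tau,\varrho)$-rich for some $\varrho\ge cR$.*

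**Counting vertices** A ReLU flattens a convex function on a convex set, and a convex set has only boundedly many sharp corners. Sums create no vertices. A weighted count, normalized so that width has no effect, gives the following.

**Proposition 4.3.** *Let $g$ be $(\tau,\varrho)$-rich. If $g\in\mathcal N_d$, then $d\ge c_\tau\varrho^{m-1}$. If $g\in\mathcal G_k$, then $k\ge c_\tau\varrho^m$. Here $c_\tau>0$ depends only on $m$ and $\tau$.*

## 5 Justification of Shallow Networks

The lower bound uses the fact that the purchased bundles fill a full-dimensional region. A seller who gives up one dimension can make the buyer compute the price.

Let $F_{-j}$ be the marginal of $F$ on the items other than $j$.

**Theorem 5.1** (One item replaces all depth). *For every $F$ on $[0,1]^m$, every item $j$ and every $\varepsilon\in(0,1/2]$, some ReLU price with one hidden layer of at most $C\varepsilon^{-(m-1)}$ units earns at least $\mathrm{OPT}(F_{-j})-C\varepsilon$ under $F$.*

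**Corollary 5.2.** *For every $F$ on $[0,1]^m$ and every item $j$,*
$$\mathrm{Loss}(\mathcal N_1;F)\le2\sqrt{\mathrm{OPT}(F)\,\mathbb E t_j}\le2\sqrt m .$$
*If $t_j$ is independent of the other values, then also $\mathrm{Loss}(\mathcal N_1;F)\le\mathbb Et_j$.*

On the uniform benchmark of [PFM], one hidden layer thus loses at most $1/2$ for every $m$. If we append an item of value zero to a hard distribution from Theorem 3.1, the optimal revenue is unchanged, but the loss of one hidden layer drops to zero. This holds even though one hidden layer is not a universal approximator of convex functions.

# Appendix

## A Further Related Works

**Depth of Convex Networks** Chen et al. (2019) compute an MoA function by a chain of ReLUs, and we use their construction. Haubner et al. (2022) note that one hidden layer is not universal in dimension at least two.

Valerdi (2024) and Bakaev et al. (2025a) show that no fixed depth gives exact representation in fixed dimension. The latter is the closest work to ours. It proves an $\Omega(\sqrt N)$ depth bound for a three-dimensional polytope with $N$ vertices by following its triangular faces through the network. Following simplicial features is an idea we take from there. Bakaev et al. (2025b) quantify how well shallow networks with maximum gates approximate a simplex.

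These results concern a prescribed function. Proposition 4.3 tolerates errors and has an exponent that grows with the dimension, and Proposition 4.2 connects it to revenue.

**Complexity of Menus** Hart & Nisan (2019) and Gonczarowski (2018) bound the revenue of small menus. Such bounds do not apply to $\mathcal N_1$, whose menus are arbitrarily large. Manelli & Vincent (2007) and Lahr & Niemeyer (2024) study which mechanisms are optimal for some distribution, the latter through indecomposable convex bodies. Proposition 4.2 is a quantitative statement in that spirit. Its proof integrates along rays, as in Armstrong (1996).

**Approximating Prices** Lemma C.4 combines the classical net argument for convex approximation (Dudley, 1974) with the discounting argument that Balcan et al. (2005) attribute to Nisan. Theorem 5.1 applies the standard epigraph formulation of a maximum, with an item as the extra variable. The independent case of Corollary 5.2 uses the marginal mechanism of Hart & Nisan (2017).

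## B Supplementary Definitions

### B.1 Simplices and Jensen Gaps

Fix unit vectors $n_0,\dots,n_m$ with $\langle n_j,n_l\rangle=-1/m$ for $j\ne l$. They sum to zero. Their convex hull $\Delta$ satisfies $\mathbb B(0,1/m)\subset\Delta\subset\mathbb B(0,1)$. Put $v_j=-mn_j$ and
$$h(y)=\max_j\langle v_j,y\rangle,\qquad T(y)=\Big(\max_j\langle n_j,y\rangle-1\Big)^+ .$$
Then $\Delta=\{h\le1\}$, $h(y)\ge|y|$, and $|y|/m-1\le T(y)\le|y|$.

For a finite set $Y$ with barycenter $\bar y$, let
$$J_Y(\phi)=\frac1{|Y|}\sum_{y\in Y}\phi(y)-\phi(\bar y).$$
If $\phi$ is convex and $L$ is a supporting affine function at $\bar y$, then $\phi-L$ is nonnegative and has mean $J_Y(\phi)$ on $Y$. Hence
$$0\le\phi-L\le|Y|\,J_Y(\phi)\quad\text{on }Y.\tag{1}$$
We also use that an affine function bounded in absolute value by $\delta$ on a fixed affinely spanning set is bounded by $C\delta(1+|y|)$ everywhere.

### B.2 Two Linear Tests

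**The price test** Let $X_j=\{0\}\cup\{n_l:l\ne j\}$, and define
$$B=J_{\{n_0,\dots,n_m\}},\qquad A=\sum_jJ_{X_j},\qquad\Lambda=B-KA .$$
The constant $K\ge1$ is fixed in Lemma C.1. Since $h=\langle v_j,\cdot\rangle$ on the convex hull of $X_j$, we have $\Lambda(h)=1$.

The test evaluates its argument at the points $n_j$ and at the *inner points* $0$ and $-n_j/(m+1)$. The coefficient of each $n_j$ is $(1-Km)/(m+1)<0$.

**The utility test** Let $Y_*=\{v_0,\dots,v_m\}$ and $Y_j=\{v_l,2v_l:l\ne j\}$, and define
$$\beta(U)=\frac1{m+1}\sum_l\big(U(2v_l)-U(v_l)\big),\qquad E=J_{Y_*}+\sum_jJ_{Y_j},\qquad\Gamma=\beta-K'E .$$
The constant $K'$ is fixed in Lemma C.3. We have $\beta(T)=1$ and $E(T)=0$, so $\Gamma(T)=1$. All evaluation points lie in $\mathbb B(0,2m)$.

All these functionals vanish on affine functions.

## C Supplementary Lemmas

### C.1 Vertices

**Lemma C.1.** *For a suitable $K=K(m)$ the following holds. If $\phi:\mathbb R^m\to\mathbb R$ is convex and $\Lambda(\phi)>0$, then $B=B(\phi)\ge\Lambda(\phi)$, and there is a vector $w$ with*
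$$\phi(y)\ge\phi(0)+\langle w,y\rangle+\tfrac B2(|y|-1)\quad\text{for all }y.\tag{2}$$
*If in addition $\phi\ge0$ and $\phi$ vanishes at an inner point, then $|w|\le C_1B$, where $C_1=C_1(m)$.*

*Proof.* The first claim holds because $A=A(\phi)\ge0$. Let $\ell$ be the affine function that agrees with $\phi$ at $n_0,\dots,n_m$, and let $w$ be its gradient. The function $\psi=\phi-\phi(0)-\langle w,\cdot\rangle$ has $\psi(0)=0$ and $\psi(n_l)=B$. So it agrees with $B\langle v_j,\cdot\rangle$ on $X_j$.

Apply (1) to each $X_j$ and take the maximum of the supporting functions. This gives
$$\psi(y)\ge Bh(y)-C_0A(1+|y|),$$
with $C_0\ge1$ independent of $K$. Set $K=2C_0$. Then $C_0A<B/2$, and (2) follows.

Now suppose $\phi\ge0$ and $\phi(z)=0$ at an inner point $z$. Then $\ell(z)=B-\psi(z)\le3B/2$, while $\ell(n_l)=\phi(n_l)\ge0$. Every barycentric coordinate of $z$ in $\Delta$ is at least $(m+1)^{-2}$. Hence $0\le\ell(n_l)\le CB$ for all $l$, which bounds $w$. ∎

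**Lemma C.2.** *There are constants $D\ge2$ and $Q\ge1$, depending only on $m$, with the following property. Let $\phi\ge0$ be convex, and let the points $y_i$ have pairwise distances at least $D$. Then at most $Q$ of them satisfy both $\Lambda_{y_i}(\phi)>0$ and $\phi(y_i+z)=0$ for some inner point $z$.*

*Proof.* For each such point, take $w_i,B_i$ from Lemma C.1 and put $\hat w_i=w_i/B_i$. Then $|\hat w_i|\le C_1$.

Consider two such points $y_i,y_{i'}$ at distance $r$. Evaluate (2), centered at $y_i$, at a zero of $\phi$ within distance $1$ of $y_{i'}$. Since $\phi(y_i)\ge0$,
$$\langle\hat w_i,y_{i'}-y_i\rangle+r/2\le C_1+1 .$$
Adding the symmetric inequality gives $r|\hat w_i-\hat w_{i'}|\ge r-2(C_1+1)$. With $D=4(C_1+1)$, the vectors $\hat w_i$ are at distance at least $1/2$ from each other. By volume, there are at most $Q=(4C_1+1)^m$ of them. ∎

### C.2 From Utilities to Prices

Write $U^*(z)=\sup_y\langle z,y\rangle-U(y)$ for the convex conjugate.

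**Lemma C.3.** *For a suitable $K'=K'(m)$ the following holds. If $U:\mathbb R^m\to\mathbb R$ is convex and $\Gamma(U)>0$, then $\beta=\beta(U)\ge\Gamma(U)$, and there is a vector $w$ such that:*

1. *For every $z\in w+\frac\beta4\Delta$, the supremum defining $U^*(z)$ is attained, and all maximizers lie in $\mathbb B(0,3m)$.*
2. *For every $b\in[\beta/8,\beta/4]$, we have $\Lambda\big(U^*(w+b\,\cdot)\big)\ge b/2$.*

*Proof.* Write $E=E(U)$, so that $0\le E<\beta/K'$. Subtract the affine function that agrees with $U$ on $Y_*$, and call its gradient $w$. This translates $U^*$ by $w$ and adds a constant. So we may assume $w=0$ and $U(v_l)=0$ for all $l$. The constants below do not depend on $K'$.

Let $L_*$ and $L_j$ support $U$ at the barycenters of $Y_*$ and $Y_j$. By (1), $|L_*|\le CE$ on $Y_*$. For $l\ne j$, (1) also gives $|L_j(v_l)|\le CE$ and
$$U(2v_l)=2L_j(v_l)-L_j(0)+O(E)=-L_j(0)+O(E).$$
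Since $m\ge2$, any two indices differ from some third index $j$. So all the values $U(2v_l)$ are within $CE$ of their mean, which is $\beta$.

It follows that $L_j$ is within $CE$ of $\beta(\langle n_j,\cdot\rangle-1)$ on the affinely spanning set $Y_j$. Therefore $U\ge\beta T-CE(1+|y|)$. Using $1+|y|\le C(1+T)$, we get $U\ge(\beta-C_2E)T-C_2E$ for a constant $C_2$. Take $K'\ge2C_2$, so that
$$U\ge\tfrac\beta2T-C_2E .$$

Let $z\in\frac\beta4\Delta$. Since $z\in h(z)\Delta$, we have $\langle z,y\rangle\le h(z)(1+T(y))$. Hence
$$\langle z,y\rangle-U(y)\le h(z)+C_2E-\tfrac\beta4T(y).$$
The left side equals $h(z)$ at one of the points $v_l$. So the supremum is attained, and every maximizer has $T(y)\le4C_2E/\beta\le2$. This gives $|y|\le3m$ and proves the first claim.

The same inequality shows $0\le U^*-h\le C_2E$ on $\frac\beta4\Delta$. Thus $\Lambda(U^*(b\,\cdot))\ge b-C_3E$ for a constant $C_3$. Taking also $K'\ge16C_3$ proves the second claim. ∎

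### C.3 Discounted Approximation

Call a price *canonical* if it vanishes at $0$ and all its subgradients lie in $[0,1]^m$. A truthful mechanism with utility $u$ is implemented by the price $f(x)=\sup_{t\in\mathcal T}\langle t,x\rangle-u(t)$, which has $f(0)\le0$ [PFM, Theorem 3.5 and its proof]. Subtracting $f(0)$ preserves the buyer's choices and does not lower payments. So $\mathrm{OPT}(F)$ is the supremum of revenue over canonical prices. This fact and the next lemma also hold for a single item.

**Lemma C.4.** *Let $f$ be canonical and $\varepsilon\in(0,1/2]$. There is an MoA function $\hat f$ with at most $C\varepsilon^{-m}$ pieces, with $\hat f(0)=0$ and $0\le\hat f\le m$ on $\mathcal X$, that has the following property. Suppose $\zeta\in[\varepsilon,1]$, and that for some type the bundle $x$ is optimal under $f$ and $x'$ is optimal under $(1-\zeta)\hat f$. Then*
$$(1-\varepsilon)\hat f(x')\ge f(x)-(m+2)\varepsilon .$$

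*Proof.* Consider the pairs $(x,p)$ with $x\in\mathcal X$ and $p\in\partial f(x)$. Choose a maximal family $(x_i,p_i)$ whose sums $x_i+p_i\in[0,2]^m$ are at pairwise distances at least $\varepsilon$. It has at most $C\varepsilon^{-m}$ members. For every pair $(x,p)$, some $i$ satisfies
$$f(x)-f(x_i)-\langle p_i,x-x_i\rangle\le\langle p-p_i,x-x_i\rangle\le\tfrac14|x+p-x_i-p_i|^2\le\varepsilon^2 .$$
Let $\hat f$ be the maximum of these supporting functions and $0$. Then $f-\varepsilon^2\le\hat f\le f\le m$ on $\mathcal X$.

Adding the two optimality inequalities gives
$$0\ge f(x)-f(x')+(1-\zeta)\big(\hat f(x')-\hat f(x)\big)\ge\zeta\big(f(x)-f(x')\big)-\varepsilon^2 .$$
Hence $\hat f(x')\ge f(x)-2\varepsilon$. The claim follows because $\hat f\le m$. ∎

## D Omitted Proofs

### D.1 Proof of Proposition 4.2

*Proof.* Throughout, $R$ exceeds a sufficiently large constant.

**A periodic pattern** Define the convex function
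$$P(y)=\max_{p\in10m\mathbb Z^m}\Big[\langle p,y\rangle-\tfrac12|p|^2+T(y-p)\Big].$$
The difference $P(y)-|y|^2/2=\max_p[T(y-p)-|y-p|^2/2]$ is continuous and periodic. On $\mathbb B(0,2m)$, each term of $P$ with $p\ne0$ is at most $(2m+1)|p|+2m-|p|^2/2<0$. So $P=T$ on this ball.

The function $y\mapsto\Gamma(P(y+\cdot))$ is therefore continuous and periodic, and equals $1$ at $0$. By Fejér's theorem, there is a trigonometric polynomial $\omega\ge0$ with the same periods such that
$$\omega(y)\,\Gamma(P(y+\cdot))\ \text{ has positive mean.}\tag{3}$$

The polynomial $\omega$ has finitely many nonzero frequencies $\xi$. So we can fix a closed ball $\mathcal B$ in the open positive orthant on which
$$\tfrac14\le\|t\|_1\le\tfrac7{20}\qquad\text{and}\qquad|\langle\xi,t\rangle|\ge c\ \text{ for all these }\xi .$$
Fix a nonzero smooth function $\chi\ge0$ supported in the concentric ball of half the radius. These choices depend only on $m$.

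For a utility function $u$, put $U_t(y)=R^2u(t+y/R)$ and
$$\Phi(u)=\int\Gamma(U_t)\,\omega(Rt)\chi(t)\,dt .$$
Write $\Gamma(\phi)=\sum_y\lambda_y\phi(y)$, a finite sum. A change of variables gives
$$\Phi(u)=R^2\int u\mu,\qquad\mu(t)=\sum_y\lambda_y\,\omega(Rt-y)\,\chi(t-y/R).$$
The function $\mu$ is supported in $\mathcal B$, and its integral against any affine function is zero.

**Cancellation along rays** Write $t=r\theta$ with $r=\|t\|_1$. Let $d\theta$ be the uniform probability measure on the standard simplex, so that $dt=r^{m-1}dr\,d\theta/(m-1)!$. For $s\in[0,1]$, define
$$Z(s,\theta)=\frac R{(m-1)!}\int_0^\infty(r-s)^+\mu(r\theta)\,r^{m-1}dr .$$
This function is affine in $s$ on $[0,1/4]$ and vanishes for $s\ge7/20$. We claim that
$$|Z|+|\partial_sZ|\le C.\tag{4}$$

Expanding $\omega$ gives $\mu(t)=\sum_\xi\chi_\xi(t)e^{\mathrm iR\langle\xi,t\rangle}$. Each $\chi_\xi$ is supported in $\mathcal B$ and is bounded, together with its gradient, uniformly in $R$. For $\xi=0$ we have $|\chi_0|\le C/R$, because $\sum_y\lambda_y=0$. For $\xi\ne0$ we have $|\langle\xi,\theta\rangle|\ge c$ on every ray that meets $\mathcal B$, so one integration by parts in $r$ gains a factor $C/R$. Hence
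$$\Big|\int_s^\infty\mu(r\theta)r^{m-1}dr\Big|\le C/R .$$
This bounds $\partial_sZ$, and (4) follows.

**The distribution** Let $a=1/10$. For a small constant $\eta>0$, define
$$S(s,\theta)=\begin{cases}(a+\eta Z(a,\theta))/a,&0\le s\le a,\\(a+\eta Z(s,\theta))/s,&a\le s\le1/2,\\4a(1-s),&1/2\le s\le1.\end{cases}$$
By (4), we can fix $\eta$ so that $\eta(|Z|+|\partial_sZ|)\le a$. Then $S$ is continuous and $0\le-\partial_sS\le C$ almost everywhere.

Let $F_R$ be the measure $-\partial_rS(r,\theta)\,dr\,d\theta$. Its mass is $\int S(a,\theta)\,d\theta=1$, because
$$\int Z(a,\theta)\,d\theta=R\int\Big(\sum_jt_j-a\Big)\mu(t)\,dt=0 .$$
It is supported on $a\le\|t\|_1\le1$. So its density is at most $C$, and $\mathrm{OPT}(F_R)\le1$. Moreover,
$$sS(s,\theta)\le a+\eta Z(s,\theta)\ \text{ on }[0,1],\quad\text{with equality on }[a,1/2].\tag{5}$$
On $[0,a]$, both sides are affine and the inequality holds at both endpoints. On $[1/2,1]$, it reads $4as(1-s)\le a$.

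**The revenue formula** Let $u$ be the utility of a truthful mechanism. The function $r\mapsto u(r\theta)$ is convex with slopes in $[0,1]$. So
$$u(r\theta)=u(0)+\int(r-s)^+dq_\theta(s)$$
for a nonnegative measure $q_\theta$ on $[0,1]$ of mass at most $1$. For almost every $r$, type $r\theta$ pays
$$r\,\partial_ru(r\theta)-u(r\theta)=\int_{[0,r)}s\,dq_\theta(s)-u(0).$$
Integrating, and using (5) and $u(0)\ge0$, we obtain
$$\text{revenue}=\iint sS\,dq_\theta\,d\theta-u(0)\le a+\eta\iint Z\,dq_\theta\,d\theta=a+\frac\eta R\Phi(u).\tag{6}$$
Equality holds if $u(0)=0$ and every $q_\theta$ is a probability measure on $[a,1/2]$.

**A benchmark mechanism** The convex functions $R^{-2}P(Rt)=|t|^2/2+O(R^{-2})$ are uniformly bounded on bounded sets, hence uniformly Lipschitz near $\mathcal T$. Fix $\kappa>0$ so that, on $\mathcal T$, the function $\kappa R^{-2}P(Rt)$ has absolute value below $1/50$ and subgradients of norm below $1/2$. For $t\in\mathcal T$, put
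$$u_\circ(t)=\max\Big\{0,\ \ \tfrac12\sum_jt_j-\tfrac1{10}+\kappa R^{-2}P(Rt),\ \ \sum_jt_j-\tfrac3{10}\Big\}.$$
This function is convex and nonnegative, and has a subgradient $x(t)\in\mathcal X$ at every type. Allocating $x(t)$ and charging $\langle t,x(t)\rangle-u_\circ(t)$ is truthful.

The first branch is the maximum when $\|t\|_1\le a$, the second on $\mathcal B$, and the third when $\|t\|_1\ge1/2$. So equality holds in (6), and
$$\Phi(u_\circ)=\kappa\int\Gamma(P(Rt+\cdot))\,\omega(Rt)\chi(t)\,dt .$$
By (3) and periodicity, this converges to a positive constant as $R\to\infty$. Thus $\mathrm{OPT}(F_R)\ge a+2c_0\eta/R$ for a constant $c_0>0$.

Now let $g$ be a price with $\mathrm{Rev}(g;F_R)\ge\mathrm{OPT}(F_R)-c_0\eta/R$, and let $u=u_g$. By (6), $\Phi(u)\ge c_0$.

**Many vertices** Since $\omega\chi$ is bounded, $\int_{\mathcal B}\Gamma(U_t)^+dt\ge c$. Average over the translates of the lattice $(10m/R)\mathbb Z^m$. For some translate, the set $V$ of its points $t\in\mathcal B$ with $\Gamma(U_t)>0$ satisfies
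$$|V|\le CR^m,\qquad\sum_{t\in V}\beta_t\ge cR^m,\qquad\text{where }\beta_t=\beta(U_t).\tag{7}$$
For $t\in V$, take $w_t$ from Lemma C.3 and put $\Delta_t=w_t+\frac{\beta_t}4\Delta$.

Let $G(w)=R^2g(w/R)$. By convex duality, $u^*$ equals $g$ on $\mathcal X$ and $+\infty$ elsewhere. Hence $U_t^*(w)=G(w)-R\langle w,t\rangle$ on $R\mathcal X$, and $U_t^*=+\infty$ elsewhere.

Lemma C.3(1) now shows that $\Delta_t\subset R\mathcal X$. It also shows that, for $w\in\Delta_t$, the bundle $w/R$ is optimal for some vector $t'\in\mathbb R^m$, and that every such $t'$ is within $3m/R$ of $t$. Distinct points of $V$ are at least $10m/R$ apart, so the simplices $\Delta_t$ are disjoint. Comparing volumes gives
$$\sum_{t\in V}\beta_t^m\le CR^m.\tag{8}$$

For $H\ge1$, the terms of (7) with $\beta_t<1/H$ sum to at most $CR^m/H$. By (8), those with $\beta_t>H$ sum to at most $CH^{1-m}R^m$. Take $H$ to be a large constant. Then at least $cR^m$ points have $1/H\le\beta_t\le H$. Splitting this range dyadically, we find $b\in[c,C]$ and at least $cR^m$ points with $4b\le\beta_t\le8b$. Keep only these points. By Lemma C.3(2), they satisfy
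$$\Lambda\big(G(w_t+b\,\cdot)\big)\ge b/2.\tag{9}$$

**Localization** If $x$ is optimal for a vector $t'$ with $\|t'\|_1\le1$, then $g(x)\le\min_{\mathcal X}g+1$. So all the simplices lie in the convex set
$$\Omega=\{w\in R\mathcal X:\ G(w)\le\min_{R\mathcal X}G+R^2\}.$$
Its surface area is at most $2mR^{m-1}$. The part of $\Omega$ within $2\delta R$ of its boundary therefore has volume at most $4m\delta R^m$.

The retained simplices are disjoint, with volume at least $c$ and diameter at most $C$. So, for a small constant $\delta$, at least half of their centers satisfy $\mathbb B(w_t,\delta R)\subset\Omega$.

Cover $R\mathcal X$ by a constant number of sets of diameter at most $\delta R/(8m)$. One of them contains at least $cR^m$ of these centers. By disjointness, a ball of radius $Db$ contains at most $C$ centers. We can thus keep at least $cR^m$ centers from that set at pairwise distances at least $Db$.

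Let $w_\circ$ be one of them, and put $\varrho=\delta R/(mb)$. The function $y\mapsto G(w_\circ+by)$ varies by at most $R^2$ on $\mathbb B(0,m\varrho)$. The points $(w_t-w_\circ)/b$ lie in $\mathbb B(0,\varrho/8)$ and are at pairwise distances at least $D$. By (9), and since $cR\le\varrho\le CR$, this function satisfies both conditions of Definition 4.1 for a constant $\tau$.

It is obtained from $g$ by an affine change of input and multiplication by $R^2$. In Definition 4.1, the change of variables is to be read as allowing such a positive rescaling of the output as well. Both $\mathcal N_d$ and $\mathcal G_k$ are invariant under these operations. ∎

### D.2 Proof of Proposition 4.3

*Proof.* By this invariance, we may assume that $g$ itself satisfies the two conditions of Definition 4.1, with points $y_1,\dots,y_N$. Write $\Lambda_i=\Lambda_{y_i}$ and $\alpha=1-1/m\ge1/2$.

**A linear normalization** For a convex $\phi:\mathbb R^m\to\mathbb R$, let $\ell_\phi$ be the affine function that agrees with $\phi$ at the vertices of $m\varrho\Delta$. Put
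$$M_i(\phi)=(\ell_\phi-\phi)(y_i),\qquad M_I=\frac1{|I|}\sum_{i\in I}M_i,\qquad M_*=\min_iM_i .$$
The functionals $M_i$ and $M_I$ are linear, and $M_i(g)\le\varrho^2/\tau$.

The function $\ell_\phi-\phi$ is concave and nonnegative on $\mathbb B(0,\varrho)\subset m\varrho\Delta$. We have $y_{i'}=\frac34y_i+\frac14(4y_{i'}-3y_i)$, and the last point lies in this ball. Hence
$$M_{i'}(\phi)\ge\tfrac34M_i(\phi)\quad\text{for all }i,i'.\tag{10}$$

**A bound for all convex functions** We claim that, for every $J\subset\{1,\dots,N\}$,
$$\sum_{i\in J}\Lambda_i(\phi)^+\le\frac{12}\varrho|J|^\alpha M_*(\phi).\tag{11}$$
We may assume $\ell_\phi=0$. For each $i$ with $\Lambda_i(\phi)>0$, take $w_i,B_i$ from Lemma C.1.

For two such indices, evaluate (2) centered at each point at the other, and add. The points are at distance at least $2$, so $|w_i-w_{i'}|\ge(B_i+B_{i'})/4$. The balls $\mathbb B(w_i,B_i/4)$ thus have disjoint interiors.

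Next evaluate (2) at distance $\varrho/2$ from $y_i$ in the direction of $w_i$, or in any direction if $w_i=0$. There $\phi\le0$. Since $\varrho\ge4$, we get
$$|w_i|+B_i/4\le2M_i/\varrho\le3M_*/\varrho .$$
Comparing volumes gives $\sum_iB_i^m\le(12M_*/\varrho)^m$. Hölder's inequality and $\Lambda_i\le B_i$ now give (11).

**Sums of MoA functions** Let $\phi$ be a maximum of at most $k$ affine functions. For each piece $\ell$, the function $\phi-\ell$ is nonnegative and vanishes at the points $y_i$ where that piece is active. By Lemma C.2, at most $Qk$ indices have $\Lambda_i(\phi)>0$. So (11) gives
$$\sum_i\Lambda_i(\phi)^+\le\frac{12}\varrho(Qk)^\alpha M_{\{1,\dots,N\}}(\phi).$$
The left side is subadditive and the right side is linear, so the inequality holds throughout $\mathcal G_k$. For $g\in\mathcal G_k$, it gives $\tau^2\varrho^m\le12\varrho(Qk)^\alpha/\tau$. Hence $k\ge c_\tau\varrho^m$.

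**Induction on depth** Fix a real number $\nu\in(0,N]$. For an integer $e\ge0$, let $\mathcal K_e$ be the set of convex $\phi:\mathbb R^m\to\mathbb R$ such that
$$\sum_{i\in I}\Lambda_i(\phi)^+\le\frac{12}\varrho\,(\nu^\alpha+Qe)\Big(\frac{|I|}\nu\Big)^{1/4}M_I(\phi)\quad\text{whenever }|I|\ge\nu.\tag{12}$$
These sets increase with $e$ and contain the affine functions. They are closed under nonnegative combinations and under pointwise limits that are finite everywhere.

We show that $\psi\in\mathcal K_e$ implies $\phi=\psi^+\in\mathcal K_{e+1}$. Fix $I$ with $|I|\ge\nu$. Let $I'$ consist of those $i\in I$ for which $\psi(y_i+z)\ge0$ at every inner point $z$.

By Lemma C.2, at most $Q$ indices in $I\setminus I'$ have $\Lambda_i(\phi)>0$. By (11), they contribute at most $\frac{12}\varrho QM_I(\phi)$. If $|I'|<\nu$, then (11) bounds the contribution of $I'$ by $\frac{12}\varrho\nu^\alpha M_I(\phi)$, and we are done.

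Suppose $|I'|\ge\nu$, and let $i\in I'$. Passing from $\psi$ to $\phi$ leaves the values at the inner points around $y_i$ unchanged, including the value at $y_i$. All other values can only rise. The remaining coefficients of $\Lambda_i$ are negative, and those of $M_i$ are nonnegative. So
$$\Lambda_i(\phi)\le\Lambda_i(\psi),\qquad M_i(\phi)\ge M_i(\psi).$$
Applying (12) to $\psi$ and $I'$ yields
$$\sum_{i\in I'}\Lambda_i(\phi)^+\le\frac{12}\varrho(\nu^\alpha+Qe)\Big(\frac{|I'|}\nu\Big)^{1/4}M_{I'}(\phi).$$
Let $p=|I'|/|I|$. By (10) and the AM–GM inequality,
$$M_I(\phi)\ge\big(p+\tfrac34(1-p)\big)M_{I'}(\phi)\ge p^{1/4}M_{I'}(\phi).$$
So we may replace $I'$ by $I$ on the right side of the preceding bound. Adding the two contributions proves $\phi\in\mathcal K_{e+1}$.

Every convex nondecreasing $\sigma$ is a pointwise limit of functions that are a constant plus a nonnegative combination of shifted ReLUs. To see this, interpolate $\sigma$ on finer and wider grids and extend by a constant on the left. Hence $\psi\in\mathcal K_e$ implies $\sigma\circ\psi\in\mathcal K_{e+1}$. It follows that $\mathcal N_d\subset\mathcal K_d$.

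**Conclusion** Let $g\in\mathcal N_d$. Apply (12) with all $N$ indices and $\nu=\lambda N$, where $\lambda\in(0,1]$. Using $\varrho\le(N/\tau)^{1/m}$ and $\alpha\ge1/2$, we get
$$\tau N\le\frac{12\varrho}\tau\big((\lambda N)^\alpha+Qd\big)\lambda^{-1/4}\le12\tau^{-1-1/m}\lambda^{1/4}N+\frac{12Q\varrho d}{\tau\lambda^{1/4}} .$$
Choose $\lambda$, depending only on $m$ and $\tau$, so that the first term on the right is at most $\tau N/2$. Since $N\ge\tau\varrho^m$, we obtain $d\ge c_\tau\varrho^{m-1}$. ∎

### D.3 Proof of Theorem 3.1

*Proof.* By Propositions 4.2 and 4.3, a price that earns at least $\mathrm{OPT}(F_R)-c/R$ can lie in $\mathcal N_d$ only if $d\ge cR^{m-1}$. It can lie in $\mathcal G_k$ only if $k\ge cR^m$. Take $R=Cd^{1/(m-1)}$ for the first claim and $R=Ck^{1/m}$ for the second, with $C$ large. ∎

### D.4 Proof of Theorem 3.2

*Proof.* Let $\varepsilon=Ck^{-1/m}$, with $C$ large enough that Lemma C.4 uses at most $k$ pieces. If $\varepsilon>1/2$, the zero price suffices, since $\mathrm{OPT}(F)\le m$. Otherwise, take a canonical $f$ within $\varepsilon$ of the optimal revenue. By Lemma C.4 with $\zeta=\varepsilon$, the price $(1-\varepsilon)\hat f$ loses at most $(m+3)\varepsilon$.

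To compute $\max(\ell_1,\dots,\ell_k)$, set $z_0=0$ and $z_e=(z_{e-1}+\ell_e-\ell_{e+1})^+$ for $1\le e<k$. The output $z_{k-1}+\ell_k$ equals the maximum. ∎

### D.5 Proof of Theorem 5.1

*Proof.* Write a bundle as $(x,z)$, where $z$ is the amount of item $j$. Take a canonical price $f$ on the other items that earns at least $\mathrm{OPT}(F_{-j})-\varepsilon$. Apply Lemma C.4 in dimension $m-1$, and write $g=(1-\varepsilon)\hat f=\max_i\ell_i$. Offer the price
$$G(x,z)=mz+2\sum_i\big(\ell_i(x)-mz\big)^+ .$$
It has one hidden layer of at most $C\varepsilon^{-(m-1)}$ units, and $G(0,0)=0$.

Fix $x$. The function $z\mapsto t_jz-G(x,z)$ has slope at least $m$ while $mz<g(x)$, and slope $t_j-m<0$ afterwards. So the buyer takes $z=g(x)/m\in[0,1]$ and pays exactly $g(x)$.

She therefore chooses $x$ to maximize $\langle t_{-j},x\rangle-(1-t_j/m)g(x)$. This is her problem under the price $(1-\zeta)\hat f$, where $1-\zeta=(1-t_j/m)(1-\varepsilon)$ and so $\zeta\in[\varepsilon,1]$. By Lemma C.4, she pays at least what type $t_{-j}$ pays under $f$, minus $C\varepsilon$. Taking expectations completes the proof. ∎

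### D.6 Proof of Corollary 5.2

*Proof.* By Theorem 5.1, it suffices to bound $\mathrm{OPT}(F)-\mathrm{OPT}(F_{-j})$. Let $f$ be a canonical price on all items. Suppose type $t$ buys $(x,z)$ and pays $p=f(x,z)$. Note that $f(x,0)\le p$.

For $\zeta\in(0,1]$, offer the price $(1-\zeta)f(\cdot,0)$ on the other items, and let type $t_{-j}$ choose $x'$. Then
$$\langle t_{-j},x'-x\rangle\ge(1-\zeta)\big(f(x',0)-p\big),\qquad\langle t_{-j},x-x'\rangle+t_j\ge p-f(x',0).$$
Adding gives $f(x',0)\ge p-t_j/\zeta$. Taking expectations and then the supremum over $f$,
$$\mathrm{OPT}(F_{-j})\ge(1-\zeta)\mathrm{OPT}(F)-\mathbb Et_j/\zeta .$$
If $0<\mathbb Et_j<\mathrm{OPT}(F)$, take $\zeta=\sqrt{\mathbb Et_j/\mathrm{OPT}(F)}$. If $\mathbb Et_j=0$, let $\zeta\to0$. In the remaining case, the first bound is trivial.

Now suppose $t_j$ is independent of $t_{-j}$, and condition on $t_j=s$. The function $x\mapsto\min_{z\in[0,1]}[f(x,z)-sz]$ is a price on the other items. It induces the same choices of $x$, with payments lower by at most $s$. So the conditional revenue of $f$ is at most $\mathrm{OPT}(F_{-j})+s$. Averaging over $s$ gives the second bound. ∎

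## E Discussions

**Several players** In the model of [PFM], each player has her own allocation constraint. Take $n$ independent players with the hard distribution and a revenue objective. Conditioning on the other players' types shows that depth-$d$ PICNN prices lose at least $c\,n\,d^{-1/(m-1)}$.

**What is not proved** For ICNNs, a factor $1/\varepsilon$ remains between the necessary and the sufficient depth. We make no lower-bound claim for independent item values. The lower bounds also do not cover log-sum-exp prices, or GroupMax networks that take maxima of nonlinear units.
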